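# Causal Bandits with Dependent Causes: One, Two or Many Hidden States

Claude

*Autonomous unpublished manuscript*

## Introduction

An agent who sets one of many variables, and then sees all of them, learns something about actions it did not take. A classical bandit algorithm discards this information. With $N$ binary variables and $T$ rounds, its worst-case regret is of order $\sqrt{NT}$.

Causal assumptions make the extra information usable. The manuscript from which this paper starts [1] assumes that the variables are independent causes of the reward. It allows an arbitrary reward function and unknown probabilities. When no variable is nearly constant, its bounds depend on $N$ only through $\log N$. Its own example of a farm points to the weakness of the assumption, since temperature and rainfall need not be independent.

We determine how much of the advantage survives dependence. We keep the protocol and the arbitrary reward function, and let the causes share a hidden common cause with $k$ states. We find the minimax cumulative and simple regret for every $N$, $k$ and $T$, up to logarithmic factors. The answer has two main features.

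- **There are two transitions in $k$.** Finding a good action takes polylogarithmically many rounds with one state, about $\sqrt N$ with two, and about $N$ with three or more.
- **The long-run cost of dependence is additive.** The regret is $\tilde O(\sqrt T+kN)$, and the term $kN$ cannot be improved for $k\ge2$. No separation or identifiability condition on the hidden states is needed.

Lattimore, Lattimore and Reid [2] settle the simple regret for independent causes, up to logarithms. For general graphs they assume that the law of the reward's parents is known under every action, and they leave the unknown case open. Given that knowledge, the capacity bound of Eldowa et al. [3] yields regret $\tilde O(\sqrt T)$ in our model for every $k$. Without it, and without further structure, the classical rate can be unavoidable [4]. The closest model to ours is that of Song, Rini and Xu [5], where the causes depend on an observed context. Maiti, Nair and Sinha [6] allow hidden confounders, but their complexity parameter has order $N$ when all causes are confounded with one another. Outside bandits, Wang and Blei [7] propose to infer a confounder from its many effects, and Saha, Bates and Shah [8] treat categorical confounders under rank conditions. To our knowledge, no earlier bound for our model improves on $\sqrt{NT}$ when $k\ge2$ and $T$ is polynomial in $N$.

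## Problem Formulation

Fix $\alpha\in(0,1/4]$. Call a product distribution on $\{0,1\}^N$ *balanced* if all its coordinate means lie in $[\alpha,1-\alpha]$. The causes have the law
$$P=\sum_{u=1}^k\pi_uP_u ,$$
where $\pi$ is a probability vector and $P_u$ is a balanced product distribution with mean vector $q_u$.

An action $a=(i,j)$ sets variable $i$ to $j\in\{0,1\}$. Write $x^a$ for $x$ with coordinate $i$ overwritten by $j$. In each round $t\le T$:

1. The learner picks an action $A_t$.
2. A state $U_t\sim\pi$ and *natural values* $X_t\sim P_{U_t}$ are drawn afresh.
3. The learner sees $\tilde X_t=X_t^{A_t}$. It sees neither $U_t$ nor the overwritten value.
4. The learner receives $Y_t\sim\mathrm{Bernoulli}(r(\tilde X_t))$.

The function $r:\{0,1\}^N\to[0,1]$ is arbitrary. The learner knows $N\ge2$, $T\ge2$, $k$ and $\alpha$, but not $\pi$, $q$ or $r$. The case $k=1$ is the balanced case of [1].

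Let $P_a$ be the law of $X^a$, and write $\langle f,g\rangle=\sum_xf(x)g(x)$. Action $a$ has mean $\mu_a=\langle P_a,r\rangle$, and $\mu^*=\max_a\mu_a$. The cumulative regret, and the simple regret of a final recommendation $\hat a$, are
$$R_T=\mathbb E\sum_{t\le T}(\mu^*-\mu_{A_t}),\qquad S_T=\mathbb E[\mu^*-\mu_{\hat a}].$$
Their minimax values are $R_T^*$ and $S_T^*$. Recommending the action of a uniformly random round shows that $TS_T^*\le R_T^*$.

We say that $a=(i,j)$ *holds* at $x$ if $x_i=j$. We write $1_a(x)$ for the indicator of this event and $q_{u,a}$ for its probability under $P_u$. Throughout, $\ell=\log(NT)$. The symbols $\lesssim$ and $O$ hide constants depending only on $\alpha$, and $\tilde O$ also hides a fixed power of $\ell$. The letter $C$ denotes a sufficiently large constant of this kind.

## Results

**Theorem 1.** *Let $\gamma=0$ if $k=1$, $\gamma=1/2$ if $k=2$, and $\gamma=1$ if $k\ge3$. Put*
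$$\Psi=\sqrt T+\min\left\{T,\ \sqrt{N^\gamma T},\ kN\right\}.$$
*Then for all $N$, $T$ and $k$,*
$$\Psi/\ell^2\ \lesssim\ TS_T^*\ \le\ R_T^*\ =\ \tilde O(\Psi).$$

Up to logarithms, the cases are as follows. The last column also uses the more explicit lower bound in Theorem 8.

| Hidden states | Minimax regret | Rounds to reach a small fixed accuracy |
|---|---|---|
| $1$ | $\sqrt T$ | polylogarithmic |
| $2$ | $\sqrt T+\min\{T,\ N^{1/4}\sqrt T,\ N\}$ | $\sqrt N$ |
| $k\ge3$ | $\sqrt T+\min\{T,\ \sqrt{NT},\ kN\}$ | $N$ |

With three or more states, the classical bandit rate is optimal until $T\approx k^2N$. The regret then stays flat until $T\approx k^2N^2$. From there on it matches the regret of a learner who knows $P$.

Both algorithms below evaluate a set of actions while playing only members of that set. This is what lets us avoid a separate exploration phase.

Define an *estimator with accuracy $\varepsilon(\cdot)$* as follows. It receives $n\le T$ and a set $\mathcal S$ of actions on distinct variables. It plays only actions in $\mathcal S$, for $\tilde O(n)$ rounds. With probability at least $1-T^{-2}$, it returns every $\mu_a$, $a\in\mathcal S$, to within $\varepsilon(n)$.

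**Lemma 2.** *If such an estimator exists, and $n\varepsilon(n)$ is nondecreasing and at least $1$, then some policy has $R_T=\tilde O(T\varepsilon(T))$.*

*Proof.* We use phased elimination [9] with $n=1,2,4,\dots$. In each phase, run the estimator on the surviving actions with $j=0$, and then on those with $j=1$. Play further surviving actions if necessary, so that the phase lasts at least $n$ rounds. Then only phases with $n\le T$ begin.

Discard each action whose estimate is more than $2\varepsilon(n)$ below the largest estimate. If all calls succeed, an optimal action always survives, and every survivor of phase $n$ has gap at most $4\varepsilon(n)$. The next phase therefore costs $\tilde O(n\varepsilon(n))$. There are $O(\ell)$ phases. The first phase and the failure events contribute $\tilde O(1)$. ∎

### 1 One or Two Hidden States

Suppose $k\le2$, taking $P_1=P_2$ if $k=1$. Let $\delta=q_2-q_1$. At any point where $a$ holds,
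$$P_a(x)=\sum_u\pi_uP_u(x)/q_{u,a}.$$
So each action is described by a vector $y_a=(1/q_{1,a},\,1/q_{2,a})$ in the plane. A linear relation among three of these vectors gives the same relation among the three laws, wherever all three actions hold.

We use these relations to reconstruct every action from a few pairs. The pairs are approximate barycentric spanners [10], and the reconstruction resembles a synthetic control [11]. Relations are checked with the inner-product statistic used to test high-dimensional means [12].

Set aside two actions $o,o'\in\mathcal S$, and let $z$ be the variable set by $o$. A *relation* consists of three distinct actions $a,b,b'\in\mathcal S\setminus\{o,o'\}$ and two multiples $\lambda,\lambda'\in[-1,1]$ of $1/T$. Its *defect* is
$$\sum_{x:\ a,b,b'\text{ hold}}\left|P_a(x)-\lambda P_b(x)-\lambda'P_{b'}(x)\right|.$$
Let $W$ be the set of variables other than $z$ and those of $a,b,b'$. Define
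$$\psi=1_b1_{b'}-\lambda1_a1_{b'}-\lambda'1_a1_b,$$
$$s_u=\pi_u\langle P_u,\psi\rangle=\pi_uq_{u,a}q_{u,b}q_{u,b'}\,(y_a-\lambda y_b-\lambda'y_{b'})_u. \tag{1}$$

Put $n'=n\lceil C\ell\rceil$. The *score* of a relation is computed in two steps, with the same data used for all relations.

- From $n'$ plays of $o'$, form sample means of $\psi(X)$ and $\psi(X)X_z$. If either exceeds $3/\sqrt n$ in absolute value, the score is $\infty$.
- Otherwise consider $\xi=\psi(X)(X-X')_W$, where $X,X'\sim P$ are independent. Two plays of $o$ give one copy of $\xi$. Take the inner product of two independent averages of $n$ copies each. The score is the median of $\lceil C\ell\rceil$ independent such inner products.

Neither step uses the overwritten coordinate, so both see the natural law of the coordinates they need.

> **Algorithm 1: Estimator for two states**
>
> **Input:** $n$, $\mathcal S$. Let $L=\lceil\alpha^{-2}\log T\rceil$.
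>
> 1. If $|\mathcal S|\le2L+2$, play each action $n'$ times and return the sample means.
> 2. Remove $o,o'$ and score all relations.
> 3. For $v=1,\dots,L$, choose and remove a pair $(b_v,b'_v)$ of remaining actions. Choose it to minimize the maximum, over the other remaining $a$, of the lowest score of a relation on $(a,b_v,b_v')$. Let $\lambda_{a,v},\lambda'_{a,v}$ be the coefficients attaining that lowest score.
> 4. Play each removed action $n'$ more times, and estimate it by its sample mean.
> 5. Let $E_v$ be the event that pair $v$ is the first pair whose two actions both hold at $\tilde X$. For each remaining $a$, return
> $$\hat\mu_a=\sum_{v\le L}\left(\lambda_{a,v}\hat{\mathbb E}_{b_v}[Y1_a1_{E_v}]+\lambda'_{a,v}\hat{\mathbb E}_{b'_v}[Y1_a1_{E_v}]\right),$$
> where $\hat{\mathbb E}_b$ averages over the plays of $b$ in step 4.

**Theorem 3.** *For $k\le2$, Algorithm 1 has accuracy $O(\ell\sqrt{N^\gamma/n})$. Hence a policy running in time polynomial in $N$ and $T$ has $R_T=\tilde O(\sqrt{N^\gamma T})$.*

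**Lemma 4.** *Let $\tau=(\sqrt N+\|\delta\|_2^2)/n$. There is a constant $C_1$ such that, with probability at least $1-T^{-2}/2$, every relation satisfies the following.*

*(a) If $|s_1|+|s_2|\le2/T$, its score is at most $C_1\tau$.*

*(b) If its score is at most $C_1\tau$, its defect is $O(\sqrt{N^\gamma/n})$.*

*Proof.* Independence within each state gives
$$\mathbb E\psi=s_1+s_2,\qquad \mathbb E[\psi X_z]=(s_1+s_2)q_{1,z}+s_2\delta_z,\qquad \mathbb E\xi=\big(s_2-\pi_2(s_1+s_2)\big)\delta_W. \tag{2}$$

Since $|\psi|\le3$, the covariance $\Sigma$ of $\xi$ satisfies
$$\Sigma\preceq18\,\mathrm{Cov}(X_W)\preceq18(I+\delta_W\delta_W^\top).$$
Its Frobenius norm is therefore $O(n\tau)$. Put $\Phi=\|\mathbb E\xi\|_2^2$. Each inner product has mean $\Phi$ and variance
$$\frac2n(\mathbb E\xi)^\top\Sigma\,\mathbb E\xi+\frac{\operatorname{tr}\Sigma^2}{n^2}\lesssim\Phi\tau+\tau^2 .$$
By Chebyshev's inequality, it lies within $\Phi/2+O(\tau)$ of $\Phi$ with probability at least $3/4$.

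There are $O(N^3T^2)$ relations. By Hoeffding's inequality and a union bound, with the stated probability every median lies within $\Phi/2+O(\tau)$ of its $\Phi$, and every scalar sample mean has error at most $1/\sqrt n$. We work on this event.

(a) By (2), both scalar means have absolute value at most $2/T$, so the score is finite. Also $\Phi\lesssim\|\delta\|_2^2/T^2\le\tau$. Hence the score is $O(\tau)$.

(b) On the subcube where $a,b,b'$ hold, the measure $P_a-\lambda P_b-\lambda'P_{b'}$ equals $s_1\bar P_1+s_2\bar P_2$, where $\bar P_u$ is the marginal of $P_u$ on $W\cup\{z\}$. Balance and Pinsker's inequality give
$$\|\bar P_2-\bar P_1\|_1\lesssim|\delta_z|+\min\{1,\|\delta_W\|_2\}.$$
So the defect is at most a constant times
$$|s_1+s_2|+|s_2\delta_z|+|s_2|\min\{1,\|\delta_W\|_2\}. \tag{3}$$
The score is finite, so the first two terms are $O(1/\sqrt n)$ by (2). If $k=1$, the third term vanishes.

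If $k=2$, the bound on the score gives $\Phi\lesssim\tau$. By (2) and $\|\delta\|_2^2\le\|\delta_W\|_2^2+4$, the third term is at most
$$|s_1+s_2|+\frac{\sqrt\Phi}{\max\{1,\|\delta_W\|_2\}}\lesssim\frac{N^{1/4}}{\sqrt n}. \qquad ∎$$

*Proof of Theorem 3.* Actions estimated by their own sample means are covered by Hoeffding's inequality. For the others, work on the event of Lemma 4.

At each stage of step 3 there is a pair $b,b'$ such that every remaining $y_a$ equals $\lambda y_b+\lambda'y_{b'}$ with $|\lambda|,|\lambda'|\le1$. To see this, maximize $|\det(y_b,y_{b'})|$ and apply Cramer's rule. If all determinants vanish, take $y_b$ to be a longest vector.

After the coefficients are rounded to multiples of $1/T$, equation (1) gives $|s_1|+|s_2|\le2/T$. By Lemma 4(a), the minimum in step 3 is at most $C_1\tau$. By Lemma 4(b), every relation used in step 5 has defect $O(\sqrt{N^\gamma/n})$. The algorithm does not need to know $\tau$.

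The pairs use distinct variables. So under $P_a$, the probability that none of the disjoint events $E_v$ occurs is at most $(1-\alpha^2)^L\le1/T$. The function $r1_a1_{E_v}$ is supported where $a,b_v,b'_v$ all hold. Thus, given the scores,
$$|\mathbb E\hat\mu_a-\mu_a|\lesssim 1/T+L\sqrt{N^\gamma/n}.$$
With probability at least $1-T^{-2}/2$, all averages in steps 4 and 5 have error at most $1/\sqrt n$. This adds at most $2L/\sqrt n$. The algorithm uses $O(Ln\ell)$ rounds, and Lemma 2 completes the proof. ∎

### 2 Generalizing to Any Number of Hidden States

With three states, mean vectors can be collinear while the distributions are linearly independent. The bound (3) then has no analogue. We use a different method, which applies to any family of mixtures, whatever the number of components.

There are two difficulties. First, the learner never sees a sample from $P$ itself. Second, inserting an estimate of $P$ into importance weights gives an error bound of order $\sqrt{kN/n}$, which is no better than the classical one.

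We meet the first difficulty by approximately inverting the effect of our own interventions. For the second we use the doubly robust estimator of Robins, Rotnitzky and Zhao [13]. An arbitrary $r$ cannot be learned from polynomially many samples. However, it is enough to fit $r$ against the possible errors in the weights. This use of test functions follows minimum distance estimation [14] and multiaccuracy [15].

Let $\mathcal P$ be a known finite family of mixtures of balanced products, with $P\in\mathcal P$ and $d=\log|\mathcal P|$. Put $D=\lceil\alpha^{-1}\log T\rceil$, and choose $B\subseteq\mathcal S$ of size $\lceil CD^2\ell\rceil$. If $\mathcal S$ is too small for this, play each of its actions $n'$ times and return the sample means.

Let $F_i$ be the operator that flips coordinate $i$. Let $F$ be the average of $F_i$ over the variables of $B$, and let $G=(I+F)/2$. Both $F$ and $G$ are symmetric stochastic matrices.

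Play a uniformly random action of $B$. Then $\tilde X$ has law
$$Q=\frac1{|B|}\sum_{b\in B}P_b.$$
Replacing the overwritten coordinate by a fair coin gives a vector $X^\circ$ with law $GP$.

Define $c_0,\dots,c_{D-1}$ by the polynomial identity
$$\sum_{s<D}c_sx^s=\sum_{j<D}\left(\frac{1-x}2\right)^j.$$
Then $\sum_s|c_s|\le D$.

Let $\Omega$ be the set of points at which at least a fraction $\alpha/2$ of the actions in $B$ hold. Define $w_a=P_a/Q$ on $\Omega$, and $w_a=0$ elsewhere. A prime or a hat denotes the same object built from $P'$ or $\hat P$. Finally let
$$h(P,P')^2=\sum_x\frac{(P(x)-P'(x))^2}{P(x)+P'(x)},$$
with $0/0=0$. This is an $f$-divergence, so it does not increase when a common Markov kernel is applied.

> **Algorithm 2: Estimator for a general family**
>
> **Input:** $n$, $\mathcal S$, $\mathcal P$. Let $\eta^2=CD^2(d+\ell)/n$.
>
> 1. Collect three batches of $n$ rounds, playing uniformly from $B$. Write $\hat{\mathbb E}_2,\hat{\mathbb E}_3$ for averages over the last two batches.
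> 2. Choose $\hat P\in\mathcal P$ so that $G\hat P$ maximizes the likelihood of the vectors $X^\circ$ in the first batch.
> 3. Let $\mathcal F=\{w'_a-\hat w_a:\ a\in\mathcal S,\ P'\in\mathcal P,\ h(P',\hat P)\le\eta\}$. Choose $\hat r:\{0,1\}^N\to[0,1]$ to minimize
> $$\max_{f\in\mathcal F}\left|\langle\hat Q,f\hat r\rangle-\hat{\mathbb E}_2[f(\tilde X)Y]\right|.$$
> 4. With $\hat r_a(x)=\hat r(x^a)$, return
> $$\hat\mu_a=\hat{\mathbb E}_3\Big[\sum_{s<D}c_s(F^s\hat r_a)(X^\circ)+\hat w_a(\tilde X)\big(Y-\hat r(\tilde X)\big)\Big].$$

**Theorem 5.** *Algorithm 2 has accuracy $\tilde O(1/\sqrt n+d/n)$. Hence some policy has*
$$R_T=\tilde O\big(\sqrt T+\log|\mathcal P|\big)$$
*for every $P\in\mathcal P$ and every $r$.*

**Lemma 6.** *For any mixtures $P,P'$ of balanced products,*
$$\Big\|P-\sum_{s<D}c_sF^sGP\Big\|_1\le\frac1T, \tag{4}$$
$$h(P,P')^2\le eD^2\,h(GP,GP')^2+\frac6T. \tag{5}$$

*Proof.* Since $I-G=(I-F)/2$, summing a geometric series gives
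$$\sum_sc_sF^sG=I-(I-G)^D.$$
The operator $I-G$ is the average of the commuting projections $(I-F_i)/2$. So $(I-G)^D$ is the expectation of $\prod_{i\in V}(I-F_i)/2$, where $V$ is the set of distinct variables in $D$ uniform draws from $B$.

Applied to a balanced product $P_u$, this product of projections gives a signed measure of $\ell_1$ norm
$$\prod_{i\in V}|1-2q_{u,i}|\le(1-2\alpha)^{|V|}.$$
As $|B|\ge2D$, each draw is new with conditional probability at least $1/2$. Therefore $\mathbb E(1-2\alpha)^{|V|}\le(1-\alpha)^D\le1/T$. Averaging over $u$ proves (4).

For (5), put $\nu=P+P'$. Under a balanced product $P_u$, the ratio $FP_u/P_u$ is an average of $|B|$ independent variables in $[0,1/\alpha]$, each with mean $1$. It exceeds $1+1/D$ with probability at most $\exp(-2\alpha^2|B|/D^2)$. By the choice of $|B|$, every function $\phi$ with values in $[0,1]$ satisfies
$$\langle F\nu,\phi\rangle\le(1+1/D)\langle\nu,\phi\rangle+\frac1{DT}.$$
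Since $F$ is symmetric and preserves this class of functions, we may iterate:
$$\langle F^s\nu,\phi\rangle\le e\big(\langle\nu,\phi\rangle+1/T\big)\qquad(0\le s\le D). \tag{6}$$

Let $g=(P-P')/\nu$, which takes values in $[-1,1]$. Then
$$h(P,P')^2=\langle P-P',g\rangle=\langle\nu,g^2\rangle.$$
Write $y=h(P,P')^2+1/T$ and $h_G=h(GP,GP')$. For $s<D$, the Cauchy–Schwarz and Jensen inequalities and (6) give
$$|\langle G(P-P'),F^sg\rangle|\le h_G\,\langle F^sG\nu,g^2\rangle^{1/2}\le h_G\sqrt{ey}.$$
Applying (4) to $P$ and to $P'$, we obtain
$$y\le Dh_G\sqrt{ey}+\frac3T\le\frac y2+\frac{eD^2h_G^2}2+\frac3T.$$
This proves (5). ∎

**Lemma 7.** *For $a\in\mathcal S$ we have $0\le w_a\le2/\alpha^2$, $P_a(\Omega^c)\le1/T$, and*
$$\langle Q+Q',(w_a-w'_a)^2\rangle\lesssim h(P,P')^2.$$

*Proof.* Balance gives $1_aP\le P_a\le P/\alpha$ for every action. So $Q\ge\alpha P/2$ on $\Omega$, which bounds $w_a$.

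Under $P_a$, given the state, the actions of $B$ hold independently, each with probability at least $\alpha$. Hoeffding's inequality gives $P_a(\Omega^c)\le e^{-\alpha^2|B|/2}\le1/T$.

On $\Omega$ we have the identity
$$(w_a-w_a')(Q+Q')=2(P_a-P'_a)-(w_a+w'_a)(Q-Q').$$
Square it, divide by $Q+Q'$, and sum over $\Omega$. Since $Q+Q'\gtrsim P_a+P_a'$ there, the result is $O(h(P_a,P'_a)^2+h(Q,Q')^2)$. Both terms are at most $h(P,P')^2$. ∎

*Proof of Theorem 5.* We analyse the batches in order, each conditionally on the earlier ones and each with failure probability at most $T^{-2}/3$.

*First batch.* Apply Markov's inequality to the square root of the likelihood ratio. The probability that $GP'$ is at least as likely as $GP$ is at most
$$\Big(\sum_x\sqrt{GP(x)\,GP'(x)}\Big)^n\le\exp\big(-n\,h(GP,GP')^2/4\big).$$
A union bound gives $h(GP,G\hat P)^2\lesssim(d+\ell)/n$. By (5), $h(P,\hat P)\le\eta$. In particular, $w_a-\hat w_a\in\mathcal F$ for every $a\in\mathcal S$.

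*Second batch.* By Lemma 7, each $f\in\mathcal F$ is bounded by $2/\alpha^2$ and has $\langle\hat Q,f^2\rangle\lesssim\eta^2$. Pointwise,
$$Q\le3\hat Q+\frac{3(Q-\hat Q)^2}{Q+\hat Q}.$$
Since $h(Q,\hat Q)\le\eta$, it follows that $\langle Q+\hat Q,f^2\rangle\lesssim\eta^2$. By Cauchy–Schwarz,
$$|\langle Q-\hat Q,f\phi\rangle|\lesssim\eta^2\quad\text{for all }f\in\mathcal F\text{ and all }|\phi|\le1. \tag{7}$$
Bernstein's inequality and a union bound over at most $N|\mathcal P|$ functions give
$$\max_{f\in\mathcal F}\big|\hat{\mathbb E}_2[fY]-\langle Q,fr\rangle\big|\lesssim\eta\sqrt{\frac{d+\ell}n}+\frac{d+\ell}n\lesssim\eta^2. \tag{8}$$

By (7) and (8), the true $r$ has objective value $O(\eta^2)$ in step 3, and hence so does $\hat r$. Using (7) and (8) again,
$$|\langle Q,(w_a-\hat w_a)(r-\hat r)\rangle|\lesssim\eta^2\qquad(a\in\mathcal S). \tag{9}$$

*Third batch.* By (4), the conditional mean of $\hat\mu_a$ is within $1/T$ of
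$$\langle P_a,\hat r\rangle+\langle Q,\hat w_a(r-\hat r)\rangle.$$
By Lemma 7, $\mu_a$ is within $1/T$ of the same expression with $w_a$ in place of $\hat w_a$. So (9) bounds the bias by $O(\eta^2)$.

Each summand of $\hat\mu_a$ has absolute value at most $D+2/\alpha^2$. Hoeffding's inequality therefore gives
$$\max_{a\in\mathcal S}|\hat\mu_a-\mu_a|\lesssim D\sqrt{\frac\ell n}+\frac{D^2(d+\ell)}n.$$
Lemma 2 gives the regret bound. ∎

### 3 Bounding the Regret from Below

We construct instances in which one cause has a real effect on the reward, but confounding cancels that effect in observational data. The reward function can detect the confounder from the other causes. The learner cannot, because the evidence is spread thinly along unknown directions.

Random nuisance parameters play a similar role in the work of Robins and Ritov [16]. Our likelihood calculations use the second moment method, as applied to mixtures in [17].

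**Theorem 8.** *There is an absolute constant $C_0$ such that, whenever $N\ge C_0\ell^3$,*
$$S_T^*\gtrsim\min\left\{1,\ \frac{N^{1/4}}{\sqrt{\ell T}},\ \frac N{\ell^2T}\right\}\quad(k=2),\qquad 
S_T^*\gtrsim\min\left\{1,\ \sqrt{\frac NT},\ \frac{kN}{\ell^2T}\right\}\quad(k\ge3).$$

**The instances.** In this section, variables take values in $\{-1,1\}$. Let $M=\lfloor N/2\rfloor$. Designate $M$ variables as *candidates* and $M$ others as *carriers*. Put
$$\rho^2=160\,\ell/M,\qquad\kappa=\rho^4M.$$
We choose a small absolute constant $c$ first, and then take $C_0$ large. This ensures that $\rho\le1/2$, that $\rho M\ge8$, and that $1/(\kappa\ell)$ is as large as we need.

For $k=2$, put $K=1$ and
$$p=c\min\{1,\ \kappa^{-1/4}T^{-1/2},\ 1/(\kappa T)\}.$$
For $k\ge3$, put $K=\min\{\lfloor(k-1)/2\rfloor,T\}$ and
$$p=c\min\{1,\ \sqrt{M/T},\ K/(\kappa T)\}.$$
In both cases $p\ge c/T$ and $p^2T\le M$.

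Draw a uniform candidate $i$ and independent uniform vectors $v_1,\dots,v_K\in\{-1,1\}^M$. These are fixed for the whole game. The states are as follows.

- One *common* state has probability $1-p$. In it, the carriers have mean zero.
- If $k=2$, one *rare* state has probability $p$ and carrier mean $\rho v_1$.
- If $k\ge3$, there are $K$ pairs of rare states, with carrier means $\pm\rho v_u$. Each rare state has probability $p/(2K)$.

Variable $i$ has mean $1/2$ in every rare state and mean $-p/(2(1-p))$ in the common state. All other non-carriers are fair coins. Any unused states get probability zero. All the product distributions are balanced.

Let $Z$ indicate that the state is rare. Then $X_i$ is uniform, and
$$\Pr(Z=1\mid X_i)=p(1+X_i/2). \tag{10}$$
Write $x_{\rm car}$ for the carrier coordinates of $x$, and set
$$\phi(x)=\mathbb 1\Big\{\max_u|v_u\cdot x_{\rm car}|\ge\rho M/2\Big\},\qquad r(x)=\frac12+\frac{\phi(x)-p(1+x_i/2)}8 .$$
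The values of $r$ lie in $[3/8,5/8]$.

Overwriting one coordinate changes each inner product by at most $2\le\rho M/4$. So by Hoeffding's inequality, for every choice of the parameters,
$$\Pr\big(\phi(X^a)\ne Z\text{ for some }a\big)\le2Ke^{-\rho^2M/32}\le(NT)^{-4}. \tag{11}$$

The *ideal game* uses $Z_t$ in place of $\phi(\tilde X_t)$ in the reward. We can generate it in advance. For each round, draw two potential rewards, one for each value of variable $i$. Given $Z_t$, they are independent of each other and of everything else.

Let $\omega_t$ consist of these two rewards and the natural values of the non-carriers. Let $V_t$ be the natural values of the carriers. The transcript of any policy is a function of $i$, of $(\omega_t,V_t)_{t\le T}$, and of the policy's own randomness.

The *flat game* replaces the $V_t$ by independent uniform vectors. In the next two lemmas $i$ is fixed, all laws are averaged over $v_1,\dots,v_K$, and $\mathbb E_0$ denotes expectation under uniform carriers.

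**Lemma 9.** *For $k=2$, the laws of $(\omega_t,V_t)_{t\le T}$ in the ideal and flat games are within total variation $1/4$.*

*Proof.* Condition on all the $\omega_t$. The $Z_t$ remain independent, and
$$\Pr(Z_t=1\mid\omega_t)\le p\cdot\frac{(3/4)(5/8)^2}{(1/4)(3/8)^2}\le9p.$$
Let $A$ be the set of rare rounds. By Markov's inequality, conditioning further on $|A|\le1/\kappa$ changes the law by at most $9c$ in total variation.

After this conditioning, the density of the carriers relative to the uniform law is
$$\Lambda=\mathbb E_{A,v}\prod_{t\in A}\prod_{j\le M}(1+\rho v_jV_{t,j}).$$
Let $A'$ be an independent copy of $A$, and put $H=|A\cap A'|\le1/\kappa$. Then
$$\mathbb E_0\Lambda^2=\mathbb E\left(\frac{(1+\rho^2)^H+(1-\rho^2)^H}2\right)^M\le\mathbb E\cosh(\rho^2H)^M\le\mathbb Ee^{\kappa H^2/2}.$$

Before the conditioning on $|A|$ and $|A'|$, the variable $H$ is a sum of independent indicators with mean $m\le81p^2T\le81c^2/\sqrt\kappa$. Thus
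$$\Pr(H=s)\le(em/s)^s\le e^{-s}\qquad\text{for }s\ge c/\sqrt\kappa.$$
For $s\le1/\kappa$ we have $\kappa s^2/2\le s/2$. Hence
$$\mathbb E_0\Lambda^2\le e^{c^2/2}+(1-9c)^{-2}\sum_{s\ge c/\sqrt\kappa}e^{-s/2}.$$
This is arbitrarily close to $1$ for small $c$ and large $C_0$. The total variation is at most $9c+\frac12\sqrt{\mathbb E_0\Lambda^2-1}$, uniformly in the $\omega_t$. ∎

**Lemma 10.** *The same conclusion holds for $k\ge3$.*

*Proof.* We first study a single pair of rare states. For a uniform $v$, its outputs are independent draws from the equal mixture of the products with means $\rho v$ and $-\rho v$. Let $f_v$ be the density of one output relative to the uniform law. For two vectors $v,v'$, put $\theta=(v\cdot v')^2/M$. Then
$$\mathbb E_0[f_vf_{v'}]=\tfrac12\prod_j(1+\rho^2v_jv'_j)+\tfrac12\prod_j(1-\rho^2v_jv'_j)\le\cosh(\rho^2\,v\cdot v')\le\Gamma,$$
where $\Gamma=e^{\kappa\theta/2}$.

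Suppose $s\le n_0=\lfloor1/(4\kappa)\rfloor$ outputs have been seen. Let $\Lambda_v$ be their likelihood ratio given $v$, and let $\Lambda=\mathbb E_v\Lambda_v$. The next output has predictive density $g=\mathbb E_v[\Lambda_vf_v]/\Lambda$. Write $\|\cdot\|$ for the $L^2$ norm under the uniform law. With $v,v'$ independent, Cauchy–Schwarz gives
$$\|g-1\|^2\le\frac{\mathbb E_{v,v'}[\Lambda_v\Lambda_{v'}(\Gamma-1)]}{\Lambda^2}\le\frac{\big(\mathbb E_{v,v'}[\Lambda_v\Lambda_{v'}(\Gamma-1)^2]\big)^{1/2}}{\Lambda}.$$
The past outputs have density $\Lambda$, which cancels the denominator when we take expectations. By Jensen's inequality,
$$\mathbb E\|g-1\|^2\le\big(\mathbb E[\Gamma^s(\Gamma-1)^2]\big)^{1/2}\le\frac\kappa2\big(\mathbb E[\theta^2e^{\theta/4}]\big)^{1/2}=O(\kappa). \tag{12}$$
Here we used $\Gamma-1\le\kappa\theta\Gamma/2$, then $(s+2)\kappa\le1/2$, and finally $\Pr(\theta>y)\le2e^{-y/2}$. Note also that $\mathbb Eg=\mathbb E_vf_v=1$ pointwise.

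Now return to $K$ pairs, and condition on all the $\omega_t$ and $Z_t$. Carriers in common rounds are already uniform. Except with probability $\sqrt c$, the number $n$ of rare rounds is at most $\sqrt c\,K/\kappa$.

Each rare round uses a uniformly random pair. Modify the process so that a pair gives uniform outputs after its first $n_0$ uses. By the binomial tail bound, this changes the law by at most $Ke^{-n_0}$. This is small because $K\le T$ and $n_0$ is a large multiple of $\ell$.

Before each rare round, reveal which pair was used in each earlier rare round, but do not reveal the signs. The predictive density is then $K^{-1}\sum_ug_u$, where $g_u$ is the predictive density of pair $u$. Given the revealed labels, the $g_u$ are independent, have mean $1$, and satisfy (12). Therefore
$$\mathbb E\Big\|\frac1K\sum_ug_u-1\Big\|^2=O(\kappa/K).$$

Relative entropy is at most $\chi^2$-divergence. By convexity, revealing the labels can only increase the expected relative entropy of the prediction from the uniform law. The chain rule now bounds the relative entropy of all $n$ outputs from the uniform law by $O(n\kappa/K)=O(\sqrt c)$. Pinsker's inequality finishes the proof. ∎

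*Proof of Theorem 8.* In the flat game all natural values are independent fair coins. By (10), an action on any variable other than $i$ gives a fair-coin reward, independent of the observed variables. The action setting variable $i$ to $x$ gives a reward with mean $1/2-px/16$, again independent of the observed variables.

Compare this with the null game in which every reward is a fair coin. Let $T_i$ be the expected number of actions on variable $i$ in the null game. The relative entropy of the null transcript from the flat transcript is at most $p^2T_i/64$. Since $\sum_iT_i\le T$, the total variation, averaged over $i$, is at most $\sqrt{p^2T/(128M)}<1/10$.

In the null game, the recommendation is on variable $i$ with probability at most $1/M$, averaged over $i$. By Lemmas 9 and 10 and by (11), in the real game this probability is at most
$$\frac1M+\frac1{10}+\frac14+T(NT)^{-4}\le\frac12.$$
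By (11) again, every action on another variable has gap at least $p/16-2(NT)^{-4}\ge p/32$. So some choice of $i,v_1,\dots,v_K$ gives simple regret at least $p/64$. Substituting $\kappa=\Theta(\ell^2/N)$ proves the theorem. ∎

### 4 Total Regret

*Proof of Theorem 1.* The regret is always at most $T$. The MOSS policy [18] has regret $O(\sqrt{AT})$ on any stochastic bandit with $A$ arms and rewards in $[0,1]$. This gives $O(\sqrt{NT})$ here. Theorem 3 gives $\tilde O(\sqrt{N^\gamma T})$ for $k\le2$.

For the term $kN$ we may assume $k\le T$. Rounding $\pi$ and the $q_u$ to a fine grid gives a family $\mathcal P$ of mixtures of balanced products with $\log|\mathcal P|\lesssim kN\ell$. Every admissible $P$ is within $T^{-2}$ of a member of $\mathcal P$ in $\ell_1$ norm.

Replacing $P$ by that member changes each mean by at most $T^{-2}$. It changes the law of the whole transcript by at most $1/T$ in total variation. So it changes the regret by $O(1)$, and Theorem 5 gives $\tilde O(\sqrt T+kN)$. Choosing the policy with the smallest bound proves $R_T^*=\tilde O(\Psi)$.

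For the lower bound, first take independent fair causes in $\{-1,1\}$ and the two reward functions $r(x)=1/2\pm x_1/(8\sqrt T)$. Their optimal actions differ, every suboptimal action has gap at least $1/(8\sqrt T)$, and the two transcripts have relative entropy at most $1/2$. Hence $TS_T^*\gtrsim\sqrt T$ for every $k$.

This suffices if $k=1$. It also suffices if $N<C_0\ell^3$, since then $\Psi\lesssim\ell^{3/2}\sqrt T$. In all other cases, combining it with Theorem 8 gives $TS^*_T\gtrsim\Psi/\ell^2$. ∎

**A direct effect of the hidden state.** Suppose the mean reward is $r(\tilde X,U)$. The upper bounds still hold if some unknown function $g$ satisfies $\Pr(g(X^a)\ne U)\le T^{-2}$ for every action. Indeed, coupling with the reward $r(x,g(x))$ changes the regret by $O(1)$. Some such condition is needed. The two-state ideal game with $\rho=0$ and $p=c\min\{1,\sqrt{M/T}\}$ is exactly a flat game, so it forces the classical rate.

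**Scope.** The theorem treats balanced causes with fixed $\alpha$, and assumes that $k$ is known. We have not determined the dependence on the imbalance parameter of [1], or the exact logarithmic factors. Algorithm 1 runs in polynomial time. Algorithm 2, as written, takes exponential time.

## References

1. Unpublished manuscript on bandits with known causal structure and independent binary causes (the source paper).
2. F. Lattimore, T. Lattimore and M. Reid. Causal bandits: learning good interventions via causal inference. NeurIPS, 2016.
3. K. Eldowa, N. Cesa-Bianchi, A. M. Metelli and M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282.
4. Z. Liu, I. Attias and D. Roy. Causal bandits: the Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. ICML, 2024.
5. R. Song, S. Rini and K. Xu. Hierarchical causal bandit. arXiv:2103.04215.
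6. A. Maiti, V. Nair and G. Sinha. A causal bandit approach to learning good atomic interventions in presence of unobserved confounders. UAI, 2022.
7. Y. Wang and D. Blei. The blessings of multiple causes. JASA, 2019.
8. A. Saha, S. Bates and D. Shah. Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.
9. E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
10. B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
11. A. Abadie, A. Diamond and J. Hainmueller. Synthetic control methods for comparative case studies. JASA, 2010.
12. S. X. Chen and Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. Annals of Statistics, 2010.
13. J. Robins, A. Rotnitzky and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. JASA, 1994.
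14. Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Annals of Statistics, 1985.
15. M. Kim, C. Kern, S. Goldwasser, F. Kreuter and O. Reingold. Universal adaptability: target-independent inference that competes with propensity scoring. PNAS, 2022.
16. J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Statistics in Medicine, 1997.
17. J. Banks, C. Moore, R. Vershynin, N. Verzelen and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. IEEE Transactions on Information Theory, 2018.
18. J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
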